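# Model Selection of Generalized Estimating Equations at the Minimax Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study selection of the mean model for generalized estimating equations when the number of covariates $p_n$ and the true model size both diverge. Wu, Gao and Carroll proved consistency of a quadratic-form information criterion when $p_n^5\log p_n=o(n)$, under exponential moments and a separation exceeding $(p_n^3\log p_n/n)^{1/2}$. We correct the bias of the quadratic form. The resulting criterion is consistent once every nonzero squared coefficient exceeds a constant multiple of
$$\frac{\log p_n}{n}+\Big(\frac{d_n}{n\log n}\Big)^{r},$$
where $d_n$ bounds the true model size and $r$ is the smoothness of the inverse link. The design is fixed, $p_n$ may grow exponentially in a power of $n$, finitely many moments suffice, and the working covariance may be misspecified. A matching lower bound shows that no selection method can improve either term, including the logarithms.

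**Key words and phrases:** bias correction, generalized estimating equation, generalized information criterion, minimax lower bound, model selection consistency.

## 1. Introduction

The generalized estimating equation (GEE) of Liang and Zeger (1986) fits a marginal regression to clustered data without specifying a likelihood. Wang (2011) developed its estimation theory for a diverging number of covariates. For choosing among a fixed number of covariates, Pan (2001) and Wang and Qu (2009) proposed information criteria. In higher dimensions, Wang, Zhou and Qu (2012) proved selection consistency of a penalized GEE when the true model size $d_T$ satisfies $d_T^3=o(n)$, and Fang, Ning and Li (2020) constructed tests for individual coefficients.

Criteria for large model spaces were developed by Chen and Chen (2008), Kim, Kwon and Choi (2012) and Gao and Carroll (2017). Wu, Gao and Carroll (2023), henceforth WGC, carried this approach over to GEE by penalizing a quadratic form of the residuals. Their Theorem 2 gives selection consistency when $p_n^5\log p_n/n\to0$. It requires exponential moments, and a mean squared separation of underfitting models that dominates $(p_n^3\log p_n/n)^{1/2}$. For generalized linear models, where a likelihood is available, Lee, Chae and Martin (2024) treat much weaker signals under conditions that include $d_T^3\log p_n=o(n)$.

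Larger models run into a bias problem. Fitting $d_T$ coefficients perturbs each linear predictor by about $(d_T/n)^{1/2}$. A nonlinear link turns this into a bias of order $d_T/n$, which an irrelevant covariate can absorb. In estimation, the resulting barrier at $d_T=n^{1/2}$ is well known (Portnoy, 1988; Lin et al., 2024). Higher-order corrections are studied by Koltchinskii and Li (2023), Bonhomme et al. (2026), Chang and Kuchibhotla (2026) and Chetverikov, Sørensen and Tsyvinski (2026). These works concern a prescribed target parameter, whereas we must recover an unknown support.

In this paper, we determine the signal strength needed for GEE model selection. Let $\beta_{\min}$ be the smallest absolute nonzero coefficient, let $d_T\le d_n$, and let the inverse link have smoothness $r>1$. Put
$$\psi_n=\log p_n+n\Big(\frac{d_n}{n\log n}\Big)^r .$$
We construct a quadratic-form criterion that is consistent when $n\beta_{\min}^2\ge C\psi_n$. We also prove that no method is uniformly consistent at the level $n\beta_{\min}^2=c\psi_n$. To our knowledge, the dependence of the selection threshold on the smoothness of the link is new, even for independent responses.

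WGC assume three derivatives. In that case, selection among all $2^{p_n}$ models at the signal level $\beta_{\min}^2\asymp\log p_n/n$ is possible up to $p_n\asymp n^{2/3}(\log n)^{4/3}$, and no further. Some modification of their criterion is necessary, because we show that it can fail beyond $p_n=n^{1/2}$ for every penalty.

Several ingredients are borrowed. Estimating the terms of a Taylor expansion by products of independent estimators follows Nemirovski (2000) and Koltchinskii and Li (2023). Gaining a logarithm through an expansion of logarithmic degree, and proving lower bounds by moment matching, follow Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our deterministic selection lemma is in the spirit of Zhang (2011) and Zhang and Zhang (2012). The main new step is to construct nearly unbiased pilot estimators when the support is unknown and the initial fitted values are not uniformly accurate. We do this with a link that is linearized only in a small window.

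Section 2 defines the criterion and establishes its consistency. Section 3 gives the lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2. Model Selection for Generalized Estimating Equations

### 2.1 Generalized Estimating Equations

We observe independent response vectors $Y_i=(Y_{i1},\dots,Y_{im_i})^\top$, $i=1,\dots,n$. The design matrix $X_i$ is nonrandom, with rows $x_{ij}^\top$ of length $p_n$. The marginal model is
$$\mathrm E(Y_{ij})=h(x_{ij}^\top\beta^*),$$
where the inverse link $h$ is known. Dependence within a cluster is arbitrary.

The true model $T$ is the support of $\beta^*$, assumed nonempty. A model $s\subseteq\{1,\dots,p_n\}$ has size $d_s$. The model space is $S=\{s:d_s\le s_n\}$, where $d_T\le d_n\le s_n\le p_n$. Taking $s_n=p_n$ includes all subsets. We call a vector *sparse* if it has at most $2s_n$ nonzero entries.

The procedure uses $d_n$, the constants $b,q,r,\delta$ of Section 2.4, and a large constant $M$. Define
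$$\sigma_n=(d_n/n)^{1/2},\qquad w=\frac{M\sigma_n}{(\log n)^{1/2}},\qquad \rho=M^{1/2}\sigma_n\log n,\qquad \tau=n^{1/(2q-2)},$$
$$r_1=\min(1,r-1),\qquad \kappa=\delta r_1/4,\qquad L=\lceil1/\kappa\rceil,\qquad k_0=\lceil r\rceil,\qquad k_1=\lceil\log n\rceil .$$
Let $\bar Y_{ij}=\max\{-\tau,\min(Y_{ij},\tau)\}$.

### 2.2 A Bias-Corrected Quadratic Form

Fix a real Schwartz function $K$ whose Fourier transform equals one near zero and vanishes outside $[-1,1]$. The smoothed link is
$$H(t)=\int h(t-wx)K(x)\,dx .$$
For $k\ge2$, $y\in\mathbb R^k$ and $\mathbf t=(t_0,\dots,t_k)$, put
$$P(t_0;y)=\sum_{j=2}^k\frac{H^{(j)}(t_0)}{j!}\,y_1\cdots y_j,$$
$$\mathcal L(t;\mathbf t)=H(t_0)+H'(t_0)(t-t_0)+P\{t_0;\Pi(t_1-t_0,\dots,t_k-t_0)\},$$
where $\Pi$ is the projection onto the Euclidean ball of radius $\rho$ centered at zero. Thus $\mathcal L$ is a tangent line plus an estimate of the omitted Taylor terms.

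Let $\tilde\beta_0,\dots,\tilde\beta_{k_1}$ be the pilot estimators constructed below, and let $I$ be a set of clusters that they do not use. With
$$\tilde\mu_{ij}(\beta)=\mathcal L(x_{ij}^\top\beta;\,x_{ij}^\top\tilde\beta_0,\dots,x_{ij}^\top\tilde\beta_{k_1}),$$
our goodness-of-fit measure is
$$Q(\beta)=\frac12\sum_{i\in I}\{\bar Y_i-\tilde\mu_i(\beta)\}^\top\hat V_i^{-1}\{\bar Y_i-\tilde\mu_i(\beta)\}.$$

The working covariances $\hat V_i$ may be any symmetric matrices with eigenvalues in $[1/b,b]$ that depend only on the responses used by $\tilde\beta_0$. For example, one can evaluate the usual working covariance at $\tilde\beta_0$ and truncate its eigenvalues. Neither the variance function nor the working correlation has to be correct.

### 2.3 Generalized Information Criterion

Let $\hat\beta_s$ minimize $Q$ over vectors supported in $s$. Since $\tilde\mu_i$ is affine, $\hat\beta_s$ solves a linear GEE. The criterion is
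$$\mathrm{GIC}(s)=2Q(\hat\beta_s)+d_s\gamma_n. \tag{2.1}$$

The pilots use a partially linearized link. Let $\bar t$ be the point of $[t_0-\rho,t_0+\rho]$ nearest to $t$, and define
$$G(t;\mathbf t)=\mathcal L(\bar t;\mathbf t)+H(t)-H(\bar t).$$
Each pilot has its own set $I'$ of clusters, called a fold, and the loss
$$F(\beta)=2\sum_{i\in I'}\sum_{j}\int_0^{x_{ij}^\top\beta}\{G_{ij}(t)-\bar Y_{ij}\}\,dt. \tag{2.2}$$

A pilot of order zero uses $G_{ij}=H$. A pilot of order $\ell\ge1$ has as inputs $k_0+1$ pilots $\check\beta_0,\dots,\check\beta_{k_0}$ of order $\ell-1$, and uses
$$G_{ij}(t)=G(t;x_{ij}^\top\check\beta_0,\dots,x_{ij}^\top\check\beta_{k_0}).$$
All folds are disjoint. A pilot of order $L$ therefore needs $J=\sum_{\ell=0}^L(k_0+1)^\ell$ folds, a constant number.

Clusters are assigned to folds independently at random, and the procedure has three steps.

1. *Screening.* Using $J$ folds of probability $1/(3J)$ each, compute a pilot $\tilde\beta_0$ of order $L$. In every fit, choose $s\in S$ by minimizing $\min_{\operatorname{supp}\beta\subseteq s}F(\beta)+d_s\gamma_n$, and return the minimizer of $F$ under that model. Let $\hat s$ be the model chosen in the last fit.
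2. *Auxiliary pilots.* Using $k_1J$ folds of probability $1/(3k_1J)$ each, compute pilots $\tilde\beta_1,\dots,\tilde\beta_{k_1}$ of order $L$. Here every fit minimizes $F$ under the model $\hat s$.
3. *Selection.* Use the remaining fold $I$, of probability $1/3$, to minimize (2.1).

If $s_n=p_n$ or $d_n\log n=o(s_n)$, the exhaustive searches may be replaced by a *stepwise search*. It starts from the empty model and makes the best single addition or deletion within $S$, for as long as this lowers the penalized loss by at least $\gamma_n/2$. Our results hold for both versions.

### 2.4 Estimation Consistency of the Pilots

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm and $\triangle$ for symmetric difference. Fix $b\ge1$, $m\ge1$, $q>2$, $r>1$ and $\delta>0$. The letters $C$ and $c$ denote positive constants depending only on these numbers and $M$. Inequalities are asserted for large $n$.

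**Assumption 1.** *We have $\max_i m_i\le m$, $p_n\to\infty$,*
$$s_n\log(np_n)\le n^{1-1/(q-1)-\delta}\qquad\text{and}\qquad d_n\le n^{r/(r+1)-\delta}.$$

Apart from its divergence, $p_n$ is restricted only through its logarithm. Section 3 explains the exponent $r/(r+1)$.

**Assumption 2.** *For all $i,j$, $\|x_{ij}\|_\infty\le b$ and $|x_{ij}^\top\beta^*|\le b$. For every sparse $v$,*
$$\|v\|^2/b\le n^{-1}\sum_{i=1}^n\|X_iv\|^2\le b\|v\|^2 .$$

These are the design conditions of WGC, with the eigenvalue bounds required only for sparse vectors.

**Assumption 3.** *Let $r_0=\lceil r\rceil-1$. On $\mathbb R$, we have $h'\ge1/b$, $|h^{(j)}|\le b$ for $1\le j\le r_0$, and $|h^{(r_0)}(t)-h^{(r_0)}(t')|\le b|t-t'|^{r-r_0}$.*

The model depends on $h$ only on a bounded interval containing the true linear predictors. The inverse logit, probit and log links satisfy the assumption for every $r$, once $h'$ is blended smoothly into a positive constant outside such an interval.

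**Assumption 4.** *For all $i,j$, $\mathrm E|Y_{ij}|^q\le b$.*

This replaces the cumulant conditions of WGC. The penalty and the signal will be required to satisfy
$$C_0\psi_n\le\gamma_n\le n\beta_{\min}^2/C_0 \tag{2.3}$$
for a large constant $C_0$.

For a fold, let $X$ be its stacked design matrix and $N$ its expected number of clusters. Then $N\asymp n$ in Steps 1 and 3, and $N\asymp n/\log n$ in Step 2.

**Lemma 1.** *Under Assumptions 1 and 2, with probability tending to one, every fold and every sparse $v$ satisfy*
$$N\|v\|^2/(2b)\le\|Xv\|^2\le2bN\|v\|^2 .$$

In Theorem 1 and in the proof of Theorem 2, we condition on a split with this property. The next lemma shows that the correction contracts errors in its inputs. It also shows that, up to a small remainder, the correction leaves only terms that are each linear in one input error.

**Lemma 2.** *Let Assumptions 1 and 3 hold, let $M$ be large, and let $k\in\{k_0,k_1\}$.*

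*(a) We have $|H-h|\le Cw^r$ and $1/(2b)\le H'\le2b$.*

*(b) For all arguments,*
$$|G(t;\mathbf t)-G(t;\mathbf t')|\le n^{-\kappa}\sum_{l=0}^k|t_l-t_l'|,\qquad |\mathcal L(t;\mathbf t)-G(t;\mathbf t)|\le C|t-\bar t|\,|t-t_0|^{r_1}.$$

*(c) There are functions $c_l=c_l(\eta,u_0,\dots,u_{l-1})$, bounded everywhere in absolute value by $n^{-\kappa}$, with the following property. If $t_l=\eta+u_l$ for $0\le l\le k$ and*
$$k^{1/2}|u_0|+\Big(\sum_{l=1}^ku_l^2\Big)^{1/2}\le\rho/2, \tag{2.4}$$
*then $H(\eta)-\mathcal L(\eta;\mathbf t)=\sum_{l=1}^kc_lu_l+R$. Here $|R|\le Cw^r(\log n)^{2k_0+2}$ if $k=k_0$, and $|R|\le Cw^r$ if $k=k_1$.*

The following deterministic lemma applies to both (2.2) and $2Q$.

**Lemma 3.** *Let $N\le n$, let $0<a_1\le a_2$ be constants, and let $F$ be differentiable with*
$$a_1N\|v\|^2\le F(\beta+v)-F(\beta)-v^\top\nabla F(\beta)\le a_2N\|v\|^2 \tag{2.5}$$
*for all $\beta$ and all sparse $v$. Let $\beta^\circ$ vanish off $T$. Suppose $\nabla F(\beta^\circ)=z'+z''$, where $z'_T=0$ and $|v^\top z''|\le\mathcal EN^{1/2}\|v\|$ for all sparse $v$. For $s\in S$, let $\hat\beta_s$ minimize $F$ under $s$, and put $\mathcal C(s)=F(\hat\beta_s)+d_s\gamma_n$.*

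*(a) For every $s\in S$,*
$$N^{1/2}\|\hat\beta_s-\beta^\circ\|\le C\big\{\mathcal E+N^{1/2}\|\beta^\circ_{T\setminus s}\|+(|s\setminus T|/N)^{1/2}\|z'\|_\infty\big\}.$$

*(b) Let $C_1=6a_2/a_1^2$. If $\|z'\|_\infty^2\le N\gamma_n/C_1$ and $N\min_{j\in T}(\beta^\circ_j)^2\ge C_1\gamma_n$, then for every $s\in S$,*
$$\mathcal C(s)-\mathcal C(T)\ge\mathcal C(s)-F(\beta^\circ)-d_T\gamma_n\ge\frac{a_1N}4\|\hat\beta_s-\beta^\circ\|^2+\frac{\gamma_n}2|s\triangle T|-\frac{\mathcal E^2}{a_1}.$$

*(c) Suppose, in addition to the conditions of (b), that $\|\beta^\circ\|\le C$, $\gamma_n\ge1$, $d_n\le n$ and $\mathcal E^2\le Cd_n\gamma_n$. Then the model $s$ returned by either search satisfies*
$$N\|\hat\beta_s-\beta^\circ\|^2+\gamma_n|s\triangle T|\le C\mathcal E^2,$$
*and the stepwise search makes $O(d_n\log n)$ moves.*

We can now describe the pilots.

**Theorem 1.** *Suppose Assumptions 1–4 and (2.3) hold, with $M$ and then $C_0$ sufficiently large. There are vectors $\xi_0,\dots,\xi_{k_1}$ supported in $T$, with $\xi_l$ depending only on the responses in the $J$ folds allotted to $\tilde\beta_l$, such that*
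$$\Pr\{|v^\top\xi_l|>C\|v_T\|(t/N)^{1/2}\}\le Ce^{-t},\qquad 1\le t\le3\log(np_n), \tag{2.6}$$
*for every fixed $v$. Here $N$ is the expected size of those folds, and $C$ does not depend on $M$. With probability tending to one,*
$$\max_{0\le l\le k_1}\|\tilde\beta_l-\beta^*-\xi_l\|\le(\log n)^C(n^{-1/2}+w^r),\qquad|\hat s\triangle T|\le(\log n)^C. \tag{2.7}$$

Thus the pilot errors are close to independent vectors that are small in each fixed direction. The logarithmic losses in (2.7) are harmless, because the criterion damps them by a power of $n$.

### 2.5 Model Selection Consistency

**Theorem 2.** *There are constants $M$ and $C_0$, depending only on $b,m,q,r,\delta$, such that under Assumptions 1–4 and (2.3),*
$$\Pr\Big\{\min_{s\in S,\,s\ne T}\mathrm{GIC}(s)>\mathrm{GIC}(T)\Big\}\to1 .$$
*The convergence is uniform over the designs, links, coefficients and response distributions satisfying these conditions. The stepwise version also returns $T$ with probability tending to one, using polynomially many smooth strongly convex minimizations.*

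A penalty satisfying (2.3) exists as soon as $n\beta_{\min}^2\ge C_0^2\psi_n$. We record two cases in which $\psi_n=O(\log p_n)$.

**Corollary 1.** *Suppose the cluster sizes are bounded, $p_n\to\infty$, Assumption 2 holds, $\gamma_n/\log p_n\to\infty$ and $\gamma_n=o(n\beta_{\min}^2)$. Then the criterion is selection consistent in each of the following cases.*

*(a) Assumptions 3 and 4 hold with $r=3$ and some $q>4$, and $d_n=s_n=p_n=O\{n^{2/3}(\log n)^{4/3}\}$. If $p_n^5\log p_n=o(n)$, then $q=3$ suffices.*

*(b) Assumptions 3 and 4 hold for all $r$ and $q$, with $b$ depending on them, and $s_n\log(np_n)\le n^{1-\epsilon}$ for some $\epsilon>0$. The procedure is run with sufficiently large $r$ and $q$.*

The corollary follows by checking Assumption 1 with a small $\delta$.

The signal condition is much weaker than that of WGC, even in their range of dimensions. Their separation condition forces $\beta_{\min}^2\ge(p_n^3\log p_n/n)^{1/2}$ eventually. Indeed, if a nonzero $\beta_j^*$ were smaller, then $p_n^{1/2}|\beta_j^*|\to0$, so changing $\beta^*$ by $O(|\beta_j^*|)$ would move all linear predictors by $o(1)$. The expected estimating function of $T\setminus\{j\}$ would then point inward on a sphere of radius $C|\beta_j^*|$ about $\beta^*_{T\setminus\{j\}}$. Its root would lie inside that sphere, giving a separation of only $O\{(\beta_j^*)^2\}$.

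## 3. Lower Bounds

### 3.1 Optimality of the Signal Condition

**Theorem 3.** *Fix $r>1$, $q>2$ and $\delta>0$. There are constants $b,c>0$ and a single inverse link satisfying Assumption 3 with the following property. Let $p_n\to\infty$, $1\le d_n\le s_n\le p_n$ and $s_n\log(np_n)\le n^{1-\delta}$. Then there are designs with clusters of size three such that, under independent $N(0,1)$ errors,*
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{\beta^*}\ \Pr(\hat T\ne T)\ge\frac12 .$$
*The infimum is over all selection rules, possibly randomized. The supremum is over all $\beta^*$ for which Assumptions 2 and 4 hold, $1\le d_T\le d_n$, and $\beta_{\min}^2\ge c\min(\psi_n/n,\,1/d_n)$.*

Under Assumption 1, $\psi_n/n=o(1/d_n)$. Theorems 2 and 3 therefore identify $\psi_n/n$ as the minimax threshold for $\beta_{\min}^2$, up to constants.

Assumption 2 implies $\|\beta^*\|\le C$, and hence $\beta_{\min}^2\le C/d_T$. When $d_n\ge n^{r/(r+1)+\delta}$, Theorem 3 shows that selection fails even at the level $c/d_n$. This is the largest order of signal that a model of size $d_n$ can have.

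The proof uses only one scale of the link for each $n$. Keeping only that scale gives infinitely differentiable links that satisfy Assumption 3 uniformly in $n$. Requiring a continuous third derivative, as WGC do, therefore does not change the minimax threshold for $r=3$.

### 3.2 Failure of the Uncorrected Criterion

**Proposition 1.** *Consider independent responses with the log link, constant variance function and $N(0,1)$ errors, and take the least squares fits as the GEE estimates. For any $a\in(1/2,1)$, there is a sequence of problems satisfying Assumption 2, with $p_n\asymp n^a$ and $\beta_{\min}^2=(\log n)^2/n$, in which the criterion of WGC prefers a wrong model to $T$ with probability tending to one, whatever its penalty $\gamma_n$.*

By Corollary 1(b), the criterion (2.1) is consistent in these problems.

## 4. Conclusion

The signal needed to select a GEE mean model has two parts. The term $\log p_n/n$ is the cost of searching among the covariates. The term $\{d_n/(n\log n)\}^r$ is the cost of fitting many coefficients through a link of finite smoothness. A corrected quadratic form attains their sum without a correct covariance model or exponential moments.

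The result concerns rates. The constants are not optimized, the procedure takes $d_n$ and the regularity constants as known, and its many folds may be costly in small samples. We have not assessed it numerically. We also do not claim that the dependence on $q$ in Assumption 1 is necessary.

## APPENDIX

**Proof of Lemma 1.** We use Lemma 3.5 of Rudelson and Vershynin (2006), after padding the vectors with zero coordinates if necessary. It states that, for $x_1,\dots,x_n\in\mathbb R^{p_n}$ with entries bounded by $b$ and independent random signs $\epsilon_i$,
$$\mathrm E\sup_v\Big|\sum_i\epsilon_i(x_i^\top v)^2\Big|\le Cs_n^{1/2}\log(2s_n)\{\log(np_n)\log n\}^{1/2}\sup_v\Big\{\sum_i(x_i^\top v)^2\Big\}^{1/2},$$
where $v$ ranges over sparse unit vectors.

Symmetrize the fold indicators, and apply this bound separately to each of the $m$ positions within a cluster. Assumptions 1 and 2 give
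$$\mathrm E\sup_v\Big|\|Xv\|^2-\frac Nn\sum_{i=1}^n\|X_iv\|^2\Big|\le Cn^{1-\delta/2}(\log n)^{3/2}.$$
There are $O(\log n)$ folds, each with $N\ge cn/\log n$. Markov's inequality and a union bound finish the proof. ∎

**Proof of Lemma 2.** (a) The kernel integrates to one and its higher moments vanish. Taylor's theorem gives $|H-h|\le Cw^r$ and $|H'-h'|\le Cw^{r-1}$. Since $w\le n^{-\delta/2}$, part (a) follows.

We also need bounds on higher derivatives. We have $|H^{(j)}|\le C$ for $1\le j\le r_0$, and
$$|H^{(r_0+1)}(t)|=w^{-1}\Big|\int\{h^{(r_0)}(t-wx)-h^{(r_0)}(t)\}K'(x)\,dx\Big|\le Cw^{r-r_0-1}.$$
By Bernstein's inequality for band-limited functions, a bounded $f$ with spectrum in $[-1/w,1/w]$ satisfies $\|f'\|_\infty\le\|f\|_\infty/w$. Hence, with $C$ independent of $j$,
$$\|H^{(j)}\|_\infty\le Cw^{\min(0,r-j)}\le Cw^{r_1+1-j},\qquad j\ge2. \tag{A.1}$$

(b) Let $\|y\|\le\rho$, and let $\pi_j$ be a product of $j\ge1$ distinct coordinates of $y$. The arithmetic–geometric mean inequality gives $|\pi_j|\le(\rho/j^{1/2})^j$. Using $j!\ge(j/e)^j$ and maximizing over $j$, we get
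$$\frac{|\pi_j|}{w^jj!}\le\Big(\frac{e\rho}{wj^{3/2}}\Big)^j\le\exp\{2(\rho/w)^{2/3}\}=n^{2M^{-1/3}}.$$
Choose $M$ so that $2M^{-1/3}\le\kappa/2$. Since $w^{r_1}\le n^{-2\kappa}$, (A.1) shows that on the ball
$$|\partial_{t_0}P|+\max_l|\partial_{y_l}P|\le Ckn^{-3\kappa/2}. \tag{A.2}$$
The map $\Pi$ is 1-Lipschitz. The $P$ term of $G$ therefore changes by at most $Ck^2n^{-3\kappa/2}\sum_l|t_l-t_l'|$.

The rest of $G$ depends on $\mathbf t$ only through $t_0$, and is continuous in $t_0$. Its derivative is $H''(t_0)(t-t_0)$ when $|t-t_0|<\rho$, and $H'(t_0)\pm\rho H''(t_0)-H'(t_0\pm\rho)$ when $|t-t_0|>\rho$. Both are bounded by $2\rho\|H''\|_\infty\le Cn^{-2\kappa}(\log n)^{3/2}$. This proves the first inequality.

For the second, note that $\mathcal L-G=\int_{\bar t}^t\{H'(t_0)-H'(x)\}\,dx$. The function $H'$ inherits Hölder continuity of order $r_1$ from $h'$.

(c) For $1\le l\le k+1$, let
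$$y^{(l)}=(u_1-u_0,\dots,u_{l-1}-u_0,-u_0,\dots,-u_0)\in\mathbb R^k.$$
For $l\le k$, define $c_l=-(\partial_{y_l}P)(\eta+u_0;\Pi y^{(l)})$. By (A.2), $|c_l|\le n^{-\kappa}$.

Under (2.4), every $y^{(l)}$ lies in the ball. The vectors $y^{(l+1)}$ and $y^{(l)}$ differ by $u_l$ in coordinate $l$, and $P$ is affine in that coordinate. Therefore
$$P(t_0;y^{(1)})-P(t_0;y^{(k+1)})=\sum_{l=1}^kc_lu_l .$$
Now $H(t_0)-H'(t_0)u_0+P(t_0;y^{(1)})$ is the Taylor polynomial of degree $k$ for $H(\eta)$ about $t_0$. By (A.1), its remainder satisfies
$$|R|\le Cw^r(|u_0|/w)^{k+1}/(k+1)! .$$
For $k=k_0$, use $|u_0|/w\le(\log n)^{3/2}$. For $k=k_1$ and $M\ge e^2$, (2.4) gives $|u_0|/w\le M^{-1/2}\log n\le(k+1)/e$, so $|R|\le Cw^r$. ∎

**Proof of Lemma 3.** Write $v=\hat\beta_s-\beta^\circ$ and $\gamma=\gamma_n$. By (2.5),
$$F(\hat\beta_s)-F(\beta^\circ)\ge a_1N\|v\|^2-\big(|s\setminus T|^{1/2}\|z'\|_\infty+\mathcal EN^{1/2}\big)\|v\|. \tag{A.3}$$

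(a) Compare $\hat\beta_s$ with the restriction of $\beta^\circ$ to $s$. The left side of (A.3) is then at most $\mathcal EN^{1/2}\|\beta^\circ_{T\setminus s}\|+a_2N\|\beta^\circ_{T\setminus s}\|^2$. Solving the resulting quadratic inequality proves (a).

(b) Apply $xy\le a_1x^2/4+y^2/a_1$ to both negative terms in (A.3). Since $a_1C_1\ge6$, its right side is at least
$$\frac{a_1N}2\|v\|^2-\frac\gamma6|s\setminus T|-\frac{\mathcal E^2}{a_1}.$$
The signal condition gives $a_1N\|v\|^2/4\ge(3\gamma/2)|T\setminus s|$. Adding the penalty difference $\gamma(|s\setminus T|-|T\setminus s|)$ proves the second inequality in (b). The first follows from $F(\hat\beta_T)\le F(\beta^\circ)$.

(c) For exhaustive search, the claim follows from (b). For stepwise search, put $\nu=\max_{j\in T\setminus s}|\nabla_jF(\hat\beta_s)|$, with $\nu=0$ if $T\subseteq s$. The gradient at $\hat\beta_s$ vanishes on $s$, so (2.5) gives
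$$F(\hat\beta_s)-F(\beta^\circ)\le d_n^{1/2}\nu\|v\|-a_1N\|v\|^2\le\frac{d_n\nu^2}{4a_1N}.$$
If $\nu>0$, some addition lowers $F$ by at least $\nu^2/(4a_2N)$.

Let $f_t=\mathcal C(s)-F(\beta^\circ)$ after $t$ moves. Since $d_s\le t$, the last two facts imply, as long as additions are permitted,
$$\{f_{t+1}-\gamma(t+1)\}_+\le\Big(1-\frac{a_1}{a_2d_n}\Big)(f_t-\gamma t)_+ .$$
The hypotheses give $\gamma\le Cn$ and $f_0\le Cn^2$. Unless the search has already stopped, $f_t\le1+\gamma t$ at some $t=O(d_n\log n)$. By (b), $f_t\ge-Cd_n\gamma$ always, and each move lowers $f_t$ by at least $\gamma/2$. There are thus $O(d_n\log n)$ moves in total, and the size limit never prevents an addition.

At termination, no addition is accepted, so $\nu^2\le6a_2N\gamma$. Deleting $j\in s$ raises $F$ by at most $a_2N\hat\beta_{s,j}^2$. No deletion is accepted, so $N\hat\beta_{s,j}^2\ge\gamma/(2a_2)$. By the choice of $C_1$,
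$$\nu\le a_1N|v_j|\quad(j\in T\setminus s),\qquad\|z'\|_\infty\le a_1N|v_j|\quad(j\in s\setminus T).$$
Using (2.5) in both directions, we obtain
$$2a_1N\|v\|^2\le v^\top\{\nabla F(\hat\beta_s)-\nabla F(\beta^\circ)\}\le a_1N\|v\|^2+\mathcal EN^{1/2}\|v\|.$$
Hence $N\|v\|^2\le\mathcal E^2/a_1^2$. Finally, $Nv_j^2\ge\gamma/(2a_2)$ for each $j\in s\triangle T$, which bounds $\gamma|s\triangle T|$. ∎

**Proof of Theorem 1.** For a given fold, write $\eta=X\beta^*$ and $\varepsilon=\bar Y-\mathrm E\bar Y$. Scalar functions act on vectors entrywise. Truncation changes each mean by at most $b\tau^{1-q}=bn^{-1/2}$, so
$$\|\mathrm E\bar Y-H(\eta)\|\le C(1+n^{1/2}w^r). \tag{A.4}$$

*Step 1: reference errors.* We attach a vector $\xi$, supported in $T$, to every pilot of every order. For order zero, put $\xi=0$ and $z=X^\top\varepsilon$.

For a pilot of higher order, let $k=k_0$, and in this proof let $\xi_0,\dots,\xi_k$ denote the vectors attached to its inputs. Put
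$$u_l=X\xi_l,\qquad D_l=\operatorname{diag}c_l(\eta,u_0,\dots,u_{l-1}),\qquad\Lambda=\operatorname{diag}H'(\eta+u_0).$$
Let $W$ be the identity matrix; a different $W$ is used for Theorem 2. Define
$$\begin{aligned}\tilde\varepsilon&=\varepsilon+\sum_{l=1}^kD_lu_l,&\Omega&=X^\top W\Lambda X,\\ \xi_T&=\Omega_{TT}^{-1}X_T^\top W\tilde\varepsilon,\qquad& z&=X^\top W(\tilde\varepsilon-\Lambda X\xi).\end{aligned} \tag{A.5}$$
Then $z_T=0$. These definitions involve no selected model. In particular, vectors built from disjoint collections of folds are independent.

*Step 2: tail bounds.* For positive order, both $v^\top\xi$ and $z_j$, $j\notin T$, have the form $\alpha^\top X^\top W\tilde\varepsilon$.

- For $v^\top\xi$, take $\alpha_T=\Omega_{TT}^{-1}v_T$. Then $\|\alpha\|\le C\|v_T\|/N$.
- For $z_j$, take $\alpha_j=1$ and $\alpha_T=-\Omega_{TT}^{-1}\Omega_{Tj}$. Then $\|\alpha\|\le C$.

The other entries of $\alpha$ are zero, and $\alpha$ is determined by the folds of input zero.

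Conditionally on those folds, $\alpha^\top X^\top W\varepsilon$ is a sum of independent centered cluster contributions. Their total variance is at most $CN\|\alpha\|^2$, and each is bounded by $C\tau d_n^{1/2}\|\alpha\|$. Assumption 1 gives $\tau^2d_nt\le N$ for $t\le3\log(np_n)$. In this range, Bernstein's inequality for bounded variables yields
$$\Pr\{|\alpha^\top X^\top W\varepsilon|>C\|\alpha\|(Nt)^{1/2}\}\le2e^{-t}. \tag{A.6}$$

Each remaining term can be written as
$$\alpha^\top X^\top WD_lu_l=\omega_l^\top\xi_{l,T},\qquad\omega_l=X_T^\top D_lW^\top X\alpha,\qquad\|\omega_l\|\le Cn^{-\kappa}N\|\alpha\|. \tag{A.7}$$
The vector $\omega_l$ depends only on the folds of inputs $0,\dots,l-1$, so it is independent of $\xi_l$.

Induction on the order, using (A.6) and (A.7), now proves (2.6) for every pilot. It also gives $\Pr\{|z_j|>C(Nt)^{1/2}\}\le Ce^{-t}$ for every $j$; at order zero this is (A.6) with $\alpha$ a coordinate vector. The depth $L$ and the number of inputs are constants, and none of these bounds depends on $M$.

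Let $\lambda=\log p_n$ for screening fits and $\lambda=\log(np_n)$ for auxiliary fits. Union bounds show that, with probability tending to one, all pilots satisfy
$$\|z\|_\infty\le C(N\lambda)^{1/2},\qquad\|\xi\|_\infty\le C(\lambda/N)^{1/2},\qquad\max_{i,j}|x_{ij}^\top\xi|\le C(d_n\log n/N)^{1/2}. \tag{A.8}$$
We work on this event. The last bound is at most $C\sigma_n\log n$, with $C$ free of $M$. For large $M$, (2.4) with $k=k_0$ therefore holds entrywise for the inputs of every pilot, and $\|X\xi\|_\infty\le\rho/2$.

*Step 3: the gradient at $\beta^\circ=\beta^*+\xi$.* Each $G_{ij}$ is continuous with slopes in $[1/(2b),2b]$. By Lemma 1, the loss (2.2) satisfies (2.5).

Put $B=1+n^{1/2}w^r(\log n)^{2k_0+2}$, and consider a pilot of positive order. Let $\mathbf t^\circ=(\eta+u_0,\dots,\eta+u_k)$. Since $\|X\xi-u_0\|_\infty\le\rho$,
$$G(X\beta^\circ;\mathbf t^\circ)=\mathcal L(\eta;\mathbf t^\circ)+\Lambda X\xi .$$
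Apply Lemma 2(c) and (A.4), and then use Lemma 2(b) to replace $\mathbf t^\circ$ by the actual fitted inputs. This gives
$$\nabla F(\beta^\circ)=-2z-2X^\top e,\qquad\|e\|\le CB+Cn^{-\kappa}\max_lN^{1/2}\|\check\beta_l-\beta^*-\xi_l\|. \tag{A.9}$$
Lemma 3 therefore applies with $z'=-2z$ and $\mathcal E=C\|e\|$. For order zero, we move the coordinates of $-2z$ in $T$ into $z''$, and obtain $\mathcal E\le C\{(d_n\lambda)^{1/2}+B\}$.

*Step 4: screening.* By (2.3) and (A.8), for large $C_0$ we have $\|\xi\|_\infty\le\beta_{\min}/2$, and the conditions of Lemma 3(b) hold. Also $\|\beta^\circ\|\le2\|\beta^*\|\le C$.

Next, $B^2\le Cd_n\gamma_n$. If $d_n\ge(\log n)^{4k_0+4}$, this follows from $nw^{2r}\le C\gamma_n$. Otherwise $B=1+o(1)$, because $r>1$.

By induction, Lemma 3(c) and (A.9) apply to the screening fits of order $\ell$ with
$$\mathcal E_0=C\{(d_n\log p_n)^{1/2}+B\},\qquad\mathcal E_\ell=C(B+n^{-\kappa}\mathcal E_{\ell-1}),$$
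and $\mathcal E_\ell^2\le Cd_n\gamma_n$ throughout. Since $\kappa L\ge1$ and $d_n\log p_n\le n$, we get $\mathcal E_L\le CB$. The last screening fit thus satisfies
$$n\|\tilde\beta_0-\beta^\circ\|^2+\gamma_n|\hat s\triangle T|\le CB^2. \tag{A.10}$$
Because $|\beta_j^\circ|\ge|\beta_j^*|/2$, it also follows that $n^{1/2}\|\beta^*_{T\setminus\hat s}\|\le CB$.

*Step 5: auxiliary pilots.* By (A.10), $|\hat s\triangle T|\log(np_n)\le CB^2\log n$. Lemma 3(a) with $s=\hat s$, together with (A.8), shows that every auxiliary fit satisfies
$$N^{1/2}\|\hat\beta_{\hat s}-\beta^\circ\|\le C\{\mathcal E+B(\log n)^{1/2}\}.$$
Iterating (A.9) as in Step 4 bounds the left side by $CB(\log n)^{1/2}$ at order $L$. This bound, (A.10) and $B^2\le\gamma_n(\log n)^C$ prove (2.7). ∎

**Proof of Theorem 2.** Now $X$ is the design of the fold $I$, $N=n/3$ and $k=k_1$. Let $\xi_0,\dots,\xi_k$ be as in Theorem 1, and work on the events (2.7) and (A.8). Put $u_l=X\xi_l$ and $\zeta_l=X(\tilde\beta_l-\beta^*-\xi_l)$.

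*Step 1: condition (2.4).* The screening folds have expected size of order $n$, so (A.8) gives $k^{1/2}\|u_0\|_\infty\le C\sigma_n\log n$.

Fix a row $x^\top$ of $X$. For a suitable constant $C$, (2.6) shows that the independent variables
$$Z_l=\min\Big\{\frac{(x^\top\xi_l)^2}{C\sigma_n^2\log n},\ 3\log n\Big\},\qquad1\le l\le k,$$
satisfy $\Pr(Z_l>t)\le Ce^{-t}$ for all $t\ge1$. Hence $\mathrm Ee^{Z_l/2}\le C'$. By Markov's inequality, $\sum_lZ_l\le C''\log n$ except with probability $n^{-2}$. The probability that any $Z_l$ is truncated is $O(kn^{-3})$.

A union bound over rows gives $\sum_{l\ge1}(x^\top\xi_l)^2\le C\sigma_n^2(\log n)^2$ for all rows, with probability tending to one. The constants are free of $M$, so (2.4) holds entrywise when $M$ is large.

*Step 2: the residual at $\beta^*$.* By (2.7), $|\hat s\cup T|\le d_n(\log n)^C$. Together with (2.7) and Assumption 1, this gives
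$$\|\zeta_0\|_\infty\le(\log n)^C(\sigma_n+d_n^{1/2}\sigma_n^r)\le(\log n)^Cn^{-\delta/2}.$$
In particular, $(\rho+\|\zeta_0\|_\infty)^{r_1}\le n^{-\kappa}$.

Let $\mathbf t^\circ=(\eta+u_l)_l$ and $\hat{\mathbf t}=(\eta+u_l+\zeta_l)_l$. Since $|u_0|\le\rho$, we have $\mathcal L(\eta;\mathbf t^\circ)=G(\eta;\mathbf t^\circ)$. Moreover, $\eta$ lies within $|\zeta_0|$ of the window centered at $\hat t_0$. The two inequalities of Lemma 2(b) give, entrywise,
$$|\mathcal L(\eta;\hat{\mathbf t})-\mathcal L(\eta;\mathbf t^\circ)|\le Cn^{-\kappa}\sum_{l=0}^k|\zeta_l| .$$
By (2.7), the Euclidean norm of the right side is $o(1+n^{1/2}w^r)$. Define $\tilde\varepsilon$ as in (A.5). Lemma 2(c) with $k=k_1$ and (A.4) now yield
$$\bar Y-\tilde\mu(\beta^*)=\tilde\varepsilon+e,\qquad\|e\|^2\le C(1+nw^{2r})\le C\psi_n. \tag{A.11}$$

*Step 3: the gradient.* Define $\xi$ and $z$ by (A.5), now with
$$\Lambda=\operatorname{diag}H'(X\tilde\beta_0),\qquad W=\Lambda\hat V^{-1},\qquad\hat V=\operatorname{diag}(\hat V_i:i\in I).$$
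These matrices are block diagonal and depend only on the screening responses. The matrix $W$ has bounded norm, and $W\Lambda$ is symmetric with eigenvalues in $[c,C]$. Thus (A.6) and (A.7) remain valid.

Use (A.6) with $t=2\log p_n$. For each term in (A.7), use (2.6) with $t=2\log(np_n)$. The sum of these $k$ terms is then at most
$$Ckn^{-\kappa}\|\alpha\|\{n\log n\log(np_n)\}^{1/2}=o\{\|\alpha\|(n\log p_n)^{1/2}\}.$$
A union bound over coordinates gives, with probability tending to one,
$$\|z\|_\infty\le C(n\log p_n)^{1/2},\qquad\|\xi\|_\infty\le C(\log p_n/n)^{1/2}. \tag{A.12}$$

*Step 4: comparison of models.* The function $F=2Q$ satisfies (2.5). At $\beta^\circ=\beta^*+\xi$, (A.11) gives
$$\nabla F(\beta^\circ)=-2z-2X^\top We,$$
so we may take $\mathcal E^2\le C\psi_n$. By (2.3) and (A.12), the conditions of Lemma 3(b) and (c) hold for large $C_0$. Simultaneously for all $s\in S$ with $s\ne T$,
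$$\mathrm{GIC}(s)-\mathrm{GIC}(T)\ge\frac{\gamma_n}2|s\triangle T|-C\psi_n>0,$$
provided $C_0>2C$. For the stepwise search, Lemma 3(c) gives $|s\triangle T|\le C\psi_n/\gamma_n<1$. Each search makes $O(d_n\log n)$ moves, and each move compares at most $p_n$ fits.

All probability bounds depend only on $n$, $p_n$ and the stated constants, which proves uniformity. ∎

**Proof of Theorem 3.** *The link.* Let $\chi$ be infinitely differentiable, equal to one on $[-1/4,1/4]$ and zero outside $(-1/2,1/2)$. For $j\ge1$, put $w_j=4^{-j}$, $t_j=1+2^{-j}$ and $\alpha_j=c_*w_j^r$, where $0<c_*\le1/4$. Define
$$h(t)=t-\sum_{j\ge1}\alpha_j\sum_{\substack{1\le l<2^j\\ l\text{ odd}}}\chi\Big(\frac{t-t_j}{w_j}-l\Big).$$
The bumps have disjoint supports in $[1,2]$. The series and its derivatives up to order $r_0<r$ converge uniformly.

The $r_0$th derivative of each bump has Hölder constant at most $Cc_*$ for the exponent $r-r_0$, and vanishes at the ends of its support. The same bound, doubled, therefore holds for the sum. For small $c_*$ we also have $h'\ge1/2$, so Assumption 3 holds.

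We use one standard fact about designs. Since $s_n\log p_n=o(n)$, there is an $n\times p_n$ matrix $\Xi$ with entries $\pm1$ such that $n\|v\|^2/2\le\|\Xi v\|^2\le2n\|v\|^2$ for all sparse $v$ (Baraniuk et al., 2008).

*Case 1: $\psi_n\le2\log p_n$.* Give each cluster one row of $\Xi$ and two zero rows. Consider the $p_n$ coefficient vectors with a single nonzero entry, equal to $(2c\log p_n/n)^{1/2}$. They belong to the stated class and have distinct supports. Their pairwise Kullback–Leibler divergences are at most $Cc\log p_n$. For small $c$, Fano's inequality proves the claim.

*Case 2: $\psi_n>2\log p_n$.* Here $\psi_n/n\le2\{d_n/(n\log n)\}^r$ and $d_n\ge n^{1-1/r}$. Let $D$ be the largest power of four with $D\le d_n-1$. Let $U$ be the Kronecker power of order $D$ of the $4\times4$ matrix $\mathbf 1\mathbf 1^\top-2I_4$. It has entries $\pm1$, satisfies $U^\top U=DI_D$, and has all row and column sums equal to $D^{1/2}$.

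Divide the clusters into $D$ groups with sizes in $[n/(2D),2n/D]$. In group $g$, the first two rows of each cluster are $(-U_g,0,\mathbf 0)$ and $(U_g,1,\mathbf 0)$, where $U_g$ is row $g$ of $U$. The third row is zero in the first $D+1$ columns and is taken from $\Xi$ in the others. The eigenvalue bounds in Assumption 2 hold with constant six.

For $\theta\in\mathbb R^D$, take $\beta^*=(U^\top\theta/D,\alpha,\mathbf 0)$. A cluster in group $g$ then has mean $\{h(-\theta_g),h(\theta_g+\alpha),0\}$.

Let $k=\lceil2\log_2n\rceil$, and let $w_j$ be the largest of the scales satisfying $w_j\le\{D/(4nk)\}^{1/2}$. Then
$$\alpha_j^2\asymp\{d_n/(n\log n)\}^r,\qquad2^j\ge n^{\delta/4}>k .$$
Put $\theta_g=t_j+w_jB_g$ with independent $B_g$, and consider two priors.

- Under the first, $\alpha=0$ and $B_g$ is Binomial$(k,1/2)$ conditioned to be even.
- Under the second, $\alpha=\alpha_j$ and $B_g$ is Binomial$(k,1/2)$ conditioned to be odd.

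Under the first prior, $\theta_g$ avoids all bumps. Under the second, $\theta_g+\alpha_j$ lies on the flat top of a bump of height $\alpha_j$. In both cases the mean vector equals $(-\theta_g,\theta_g,0)$.

Each of the first $D$ coefficients has prior mean at least $D^{-1/2}$. Since $\theta_g$ ranges over an interval of length at most $2^{-j}$, Hoeffding's inequality shows that they all exceed $D^{-1/2}/2$, except with probability $D\exp(-4^j/2)=o(1)$. The linear predictors are bounded by three. For small $c$ and large $b$, both priors therefore give probability $1-o(1)$ to the stated class.

In group $g$, the average of $(Y_{i2}-Y_{i1})/2$ is sufficient for $\theta_g$. It is normal with mean $\theta_g$ and variance $\sigma^2\ge D/(4n)$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The two marginal densities of this average differ by $2^{1-k}$ times a $k$th finite difference of $\phi_\sigma$ with step $w_j$. Their total variation distance is thus at most
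$$2^{-k}w_j^k\int|\phi_\sigma^{(k)}|\le2^{-k}(w_j/\sigma)^k(k!)^{1/2}\le2^{-k}\le n^{-2}.$$
The first inequality holds because the $k$th Hermite polynomial has Gaussian second moment $k!$.

The two marginal laws of all the data are therefore within $D/n^2=o(1)$ in total variation. Covariate $D+1$ is in $T$ under the second prior and not under the first. The two average error probabilities of any selection rule must sum to at least $1-o(1)$. ∎

**Proof of Proposition 1.** Let $D$ run through the powers of four, let $U$ be as above, and take $n=3DN$ with an integer $N$ such that $D\asymp n^a$. For each $g\le D$, use $N$ observations with row $(U_g,1,0)$ and $N$ with row $(-U_g,1,0)$. Add $DN$ observations with row $(\mathbf 0,0,1)$. Take
$$\beta^*=(D^{-1/2}\mathbf 1,\ 0,\ n^{-1/2}\log n).$$
The columns are orthogonal, and Assumption 2 holds.

We compare $T$ with $s=\{1,\dots,D+1\}$. The last block of observations does not enter the estimating equation of $s$, and the other means are correctly specified under $s$. The variability and sensitivity matrices thus coincide for each of the two models, and both have effective degrees of freedom $D+1$. Their penalties cancel, leaving the difference of their residual sums of squares. Dropping the last covariate raises this sum by $O_p\{(\log n)^2\}$.

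Let $\alpha$ be the coefficient of covariate $D+1$. Let $y_g\sim N_2(y^*,I_2/N)$ be the pair of cell averages in group $g$, where $y^*=(e,e^{-1})$. After minimizing over the first $D$ coefficients, the residual sum of squares is a constant plus $N\sum_gf(y_g,\alpha)$, where
$$f(y,\alpha)=\min_\theta\|y-e^\alpha(e^\theta,e^{-\theta})\|^2 .$$
This function is smooth near $(y^*,0)$, and $\max_g\|y_g-y^*\|=o_p(1)$.

Let $\varsigma$ be the signed distance to the hyperbola $y_1y_2=1$. Then $f(y,\alpha)=e^{2\alpha}\varsigma^2(e^{-\alpha}y)$, so $\varphi=\partial_\alpha f(\cdot,0)$ equals $2\varsigma^2-y^\top\nabla(\varsigma^2)$. Write $\Delta$ for the Laplacian. Using $\|\nabla\varsigma\|=1$ and $\varsigma(y^*)=0$, we find
$$\varphi(y^*)=0,\qquad\Delta\varphi(y^*)=-2\,\Delta\varsigma(y^*)\;y^{*\top}\nabla\varsigma(y^*)\ne0 .$$
The last quantity is nonzero because the hyperbola has nonzero curvature and the vector $y^*$ is not tangent to it.

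Taylor expansion gives
$$\sum_g\varphi(y_g)=\frac D{2N}\Delta\varphi(y^*)\{1+o_p(1)\}+O_p\{(D/N)^{1/2}\}.$$
Here $D/N\asymp n^{2a-1}\to\infty$, and $\partial_\alpha^2f$ is locally bounded. With probability tending to one, a suitable $\alpha$ of order $1/N$ therefore lowers the residual sum of squares by at least $cD/N$. This dominates $(\log n)^2$, so $s$ is preferred to $T$. ∎
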